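# A Short Proof of the Complexity Classification for Judgment Aggregation with DNNF Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of aggregating judgments depends on the language in which the feasible opinions are described. For circuits in decomposable negation normal form (DNNF), De Haan (2018) classified outcome determination for six standard procedures. It takes polynomial time for the median, max-card Condorcet and reversal scoring procedures, and for the ranked agenda procedure with fixed tie-breaking. It is $\Theta_2^p$-complete for the Max-Hamming and Young procedures. We give a short proof of this whole classification that assumes only the Cook–Levin theorem. The four algorithms come from one exchange argument, hardness for Max-Hamming from one distance formula, and hardness for Young from the sum of two inequalities. The reduction for Young also applies to budget constraints and to definite Horn formulas.

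## Introduction

In judgment aggregation, a group answers several yes/no questions, and an integrity constraint says which combinations of answers are allowed. When the constraint is an arbitrary propositional formula, the usual procedures that respect it are intractable. This makes it natural to ask what a more structured constraint language can offer.

The central result of De Haan (2018) answers this question for DNNF circuits: four standard procedures become tractable, while two remain $\Theta_2^p$-complete. It consists of Theorems 9 and 10 and Corollaries 11–13 of that paper, which are collected in its Table 4. We prove all six statements without further assumptions (Theorem 1 and Table 1 below). The argument becomes simpler in three places.

For the tractable procedures, the original proof imports a theorem on algebraic model counting over semirings. It shifts the scores to meet the hypotheses of that theorem, omits the computation of reversal scores, and treats the ranked agenda procedure separately. We store one best complete assignment at every node of the circuit. This needs no shifting of scores and no smoothing or instantiation of the circuit, and it covers all four procedures as well as the reversal scores.

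For Max-Hamming, the original reduction builds a family of 1-in-3 satisfiability instances, encodes each by cyclically shifted copies of a profile, and merges the results to test a parity. We use a single profile built from a graph and compute the distances to it exactly.

For Young, the original reduction pads a graph and brings the set of deleted ballots into a normal form through a series of replacements. We count the voters who stay. Two majority inequalities then determine the shape of every solution.

The last two changes account for most of the saving.

**Related Work.** Endriss et al. (2020) survey and extend the complexity results for unrestricted constraints, including those of Endriss and De Haan (2015) and De Haan and Slavkovik (2017).

Bottom-up optimization over DNNF circuits is a known idea (Darwiche 2001; Darwiche and Marquis 2004; Kimmig, Van den Broeck, and De Raedt 2017). Closest to our Lemma 2 is the algorithm of Le Berre, Lonca, and Marquis (2014), which propagates partial assignments and uses a separate routine to complete them optimally. Our variant removes that routine. Viewing aggregation procedures as weight maximization over such circuits is due to De Haan (2018), and was developed by Rey, Endriss, and De Haan (2020).

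The three groups of voters in our Young reduction are those that Rothe, Spakowski, and Vogel (2003) use for Young elections. We supply the constraint, issues that reveal which voters stay, and a shorter analysis. Encoding truth values by constant blocks, with half-filled blocks as neutral entries, goes back to Frances and Litman (1997).

**Roadmap.** The next section defines the six procedures. We then prove the classification, taking the tractable cases first, and carry the Young reduction over to budget constraints and definite Horn formulas. The appendix fixes some standard terminology. One known lemma, marked with a star ($\star$), is proved in the additional material at the end.

## Judgment Aggregation

We work in the framework of De Haan (2018). The *issues* form a set $\mathcal I$ of $n$ propositional variables. A *ballot* is a map $r:\mathcal I\to\{0,1\}$. It *accepts* a literal $l$ if $r(l)=1$ and *rejects* it otherwise. A *partial ballot* $s$ assigns values to some of the issues, and it *agrees with* every assignment that extends it.

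An *integrity constraint* is a Boolean circuit $\Gamma$, which may contain variables besides the issues. A ballot is *rational* if it extends to a model of $\Gamma$. A *profile* is a nonempty sequence $\mathbf r=(r_1,\dots,r_p)$ of rational ballots, one for each voter.

The *majority strength* $\mathrm{ms}(l)$ is the number of voters who accept $l$. The *majority outcome* $m_{\mathbf r}$ is the partial ballot that accepts the literals with $\mathrm{ms}(l)>p/2$ and leaves tied issues open. The *Hamming distance* $d(r,r')$ is the number of issues on which $r$ and $r'$ differ.

### Judgment Aggregation Procedures

Each procedure $F$ below maps a profile to a nonempty set $F(\mathbf r)$ of rational ballots, its *outcomes*.

- The *median* (Kemeny) procedure MED selects the rational ballots $r$ that minimize $\sum_i d(r,r_i)$.
- The *max-card Condorcet* (Slater) procedure MCC selects the rational ballots that contradict $m_{\mathbf r}$ on the fewest issues.
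- The *reversal scoring* procedure REV selects the rational ballots $r$ that maximize $\sum_i\sum_{l:\,r(l)=1}s_R(r_i,l)$. Here $s_R(r_i,l)$ is the least distance from $r_i$ to a rational ballot that rejects $l$. If there is no such ballot, the score of $l$ affects all rational ballots equally, and we set it to $0$.
- The *ranked agenda* procedure RA lists the literals as $l_1,\dots,l_{2n}$ by decreasing majority strength, breaking ties by a fixed order. It adopts each literal in turn, provided that some rational ballot accepts it together with all literals adopted earlier. The adopted literals form the only outcome.
- The *Max-Hamming* procedure MAXHAM selects the rational ballots $r$ of least *radius* $\max_i d(r,r_i)$.
- Call a set of voters *good* if its majority outcome is a complete and rational ballot. The *Young* procedure YOUNG selects the majority outcomes of the good sets of maximum size.

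### Outcome Determination

The problem to be classified is the following.

> **Outcome($F$)**
>
> *Instance:* Issues $\mathcal I$, a constraint $\Gamma$, a profile $\mathbf r$ and a partial ballot $s$.
>
> *Question:* Does $s$ agree with some ballot in $F(\mathbf r)$?

## Boolean Circuits in DNNF

A circuit in *negation normal form* is a rooted directed acyclic graph whose leaves are literals or constants, and whose inner nodes are conjunctions or disjunctions. We write $\mathrm{Var}(g)$ for the set of variables in the subcircuit rooted at $g$. The circuit is a *DNNF circuit* if the children of every conjunction have pairwise disjoint sets of variables.

**Theorem 1** (De Haan 2018). *When $\Gamma$ is given as a DNNF circuit, Outcome($F$) is solvable in polynomial time for $F\in\{\mathrm{MED},\mathrm{MCC},\mathrm{REV},\mathrm{RA}\}$, and is $\Theta_2^p$-complete for $F\in\{\mathrm{MAXHAM},\mathrm{YOUNG}\}$.*

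### Tractability Results

Suppose that every literal $l$ over $\mathcal I$ has an integer weight $w(l)$, written in binary. Literals over other variables have weight $0$. The *weight* of an assignment is the total weight of the literals that it makes true.

**Lemma 2.** *Given a DNNF circuit $\Gamma$, weights $w$ and a partial ballot $s$, one can find in polynomial time a heaviest rational ballot among those with which $s$ agrees, or determine that there is none.*

*Proof.* Call an assignment to $\mathcal I\cup\mathrm{Var}(\Gamma)$ a *candidate* if it extends $s$. By splitting gates, we may assume that every inner node has two children. Working upwards, we store at each node $g$ a heaviest candidate $\alpha_g$ that satisfies $g$, or nothing if no candidate does.

- At a leaf that is $\bot$ or contradicts $s$, store nothing. At any other leaf, set the variables prescribed by $s$ and by the leaf, and give each remaining variable a value of maximum weight.
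- At $g\vee h$, store a heaviest one of the candidates stored at $g$ and $h$, if there is any.
- At $g\wedge h$, store nothing if a child stores nothing. Otherwise, store the candidate that equals $\alpha_g$ on $X=\mathrm{Var}(g)$ and equals $\alpha_h$ outside $X$.

Only the last step needs an argument. The node $g$ depends only on variables in $X$, and $h$ only on variables outside $X$, so the stored candidate satisfies both. Let $\beta$ be any candidate that satisfies both. If $\beta$ were heavier than $\alpha_g$ on $X$, then overwriting $\alpha_g$ with $\beta$ on $X$ would give a heavier candidate satisfying $g$. Thus $\beta$ is no heavier than $\alpha_g$ on $X$. For the same reason, it is no heavier than $\alpha_h$ outside $X$. Hence it is no heavier than the stored candidate.

The answer is the candidate at the root, if any, restricted to $\mathcal I$. Each node takes polynomial time. ∎

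**Proposition 3.** *For $F\in\{\mathrm{MED},\mathrm{MCC},\mathrm{REV},\mathrm{RA}\}$, Outcome($F$) is solvable in polynomial time when $\Gamma$ is a DNNF circuit.*

*Proof.* It suffices to compute weights for which $F(\mathbf r)$ is the set of heaviest rational ballots. We then apply Lemma 2 once with $s$ and once with the empty partial ballot, and answer yes exactly if both calls return ballots of the same weight.

For MED, take $w(l)=\mathrm{ms}(l)$. A ballot $r$ then weighs $pn-\sum_i d(r,r_i)$.

For MCC, take $w(l)=1$ if $\mathrm{ms}(l)>p/2$, and $w(l)=0$ otherwise.

For REV, take $w(l)=\sum_i s_R(r_i,l)$. To compute $s_R(r_i,l)$, give weight $1$ to the literals accepted by $r_i$ and weight $0$ to the others, so that a ballot $r$ weighs $n-d(r,r_i)$. Then apply Lemma 2 with the partial ballot that only rejects $l$.

For RA, take $w(l_j)=2^{2n-j}$. Let $r^*$ be the outcome, let $r$ be another rational ballot, and let $l_j$ be the first literal on which they differ. If $r$ accepted $l_j$, the procedure would have adopted $l_j$, with $r$ as a witness. So it is $r^*$ that accepts $l_j$. Since $l_j$ outweighs all later literals together, $r^*$ is heavier than $r$. ∎

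### Hardness Results

Both reductions start from the same problem.

> **Max-Independent-Set**
>
> *Instance:* A graph $G=(V,E)$ and a set $S\subseteq V$.
>
> *Question:* Is some maximum-size independent set of $G$ disjoint from $S$?

**Lemma$^\star$ 4.** *Max-Independent-Set is $\Theta_2^p$-hard, even for graphs that have no isolated vertices and have an independent set of size $6$.*

From now on, $(G,S)$ is an instance with these two properties, $N=|V|\ge 6$, and edges are regarded as two-element sets.

For Max-Hamming, we represent each vertex by a block of $2N+1$ issues. Switching a whole block from rejected to accepted brings a ballot one step closer to a voter who accepts $N+1$ of these issues. It takes the ballot $2N+1$ steps away from a voter who accepts none. The first effect will reward large sets of vertices, and the second will penalize edges.

**Proposition 5.** *Outcome(MAXHAM) is $\Theta_2^p$-hard when $\Gamma$ is a DNNF circuit.*

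*Proof.* For each $v\in V$, take an ordered block $X_v$ of $2N+1$ issues. For each $e\in E\cup\{\emptyset\}$, the profile contains two ballots $r_e$ and $r'_e$. Both reject all of $X_v$ for $v\in e$. In every other block, $r_e$ accepts exactly the first $N+1$ issues, and $r'_e$ exactly the last $N+1$. Reading a ballot as the conjunction of the literals that it accepts, let

$$
\Gamma=\Big(\bigvee_{r\in\mathbf r} r\Big)\ \vee\ \bigwedge_{v\in V}\Big(\bigwedge_{x\in X_v}x\ \vee\bigwedge_{x\in X_v}\neg x\Big).
$$

This is a DNNF circuit of polynomial size. The rational ballots are those in the profile and, for each $U\subseteq V$, the ballot $b_U$ that accepts exactly the issues in $\bigcup_{v\in U}X_v$.

For $v\notin e$, the block $X_v$ contributes $N$ to $d(b_U,r_e)$ if $v\in U$, and $N+1$ otherwise. For $v\in e$, it contributes $2N+1$ and $0$, respectively. The same holds for $r'_e$. Therefore

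$$
d(b_U,r_e)=d(b_U,r'_e)=N(N+1)-|U|+(N+1)\big(2|U\cap e|-|e|\big).
$$

If $U$ is independent, the last term is never positive, and it vanishes for $e=\emptyset$. So $b_U$ has radius $N(N+1)-|U|$.

Every other rational ballot has radius greater than $N(N+1)$. Indeed, if $U$ contains an edge $e$, the last term is $2(N+1)>|U|$. And each of $r_e$ and $r'_e$ has radius at least

$$
d(r_e,r'_e)\ge 2N(N-2)>N(N+1).
$$

The outcomes are thus the ballots $b_U$ for which $U$ is a maximum independent set. Let $s$ reject one issue of $X_v$ for each $v\in S$. Then $s$ agrees with $b_U$ exactly if $U\cap S=\emptyset$. ∎

For Young, each voter gets a private issue, called a *tag*. Accepting it makes that voter's ballot rational, but no tag has a majority in a large set of voters.

**Proposition 6.** *Outcome(YOUNG) is $\Theta_2^p$-hard when $\Gamma$ is a DNNF circuit.*

*Proof.* The voters are the $N$ vertices, $N$ *fillers* and two *spares*. The issues and their supporters are as follows.

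| issue | accepted by exactly |
|---|---|
| $z$ | the vertices |
| $x_e$, for $e\in E$ | the fillers and the two ends of $e$ |
| $y_v$, for $v\in V$ | the fillers, the first spare and $v$ |
| $t_i$, for each voter $i$ | voter $i$ |

Let $s$ reject $y_v$ for each $v\in S$, and take the DNNF circuit

$$
\Gamma=\Big(\bigvee_i t_i\Big)\vee\Big(\neg z\wedge\bigwedge_{e\in E}\neg x_e\Big).
$$

Every voter accepts a tag, so every ballot in the profile is rational.

Consider a good set of at least four voters, consisting of a set $U$ of vertices, $f$ fillers and $c\le 2$ spares. Its majority outcome rejects all tags, so it must reject $z$ and every $x_e$. Comparing supporters with opponents, these rejections mean that

$$
|U|+1\le f+c \tag{1}
$$

and, for every edge $e$,

$$
f+2|U\cap e|+1\le |U|+c. \tag{2}
$$

Adding the two gives $|U\cap e|\le c-1\le 1$, so $U$ is independent. Also, $U$ is nonempty, since otherwise (2) gives $f\le 1$, which leaves at most three voters. As no vertex is isolated, some edge meets $U$. For this edge both inequalities must be tight, with $c=2$. Hence $f=|U|-1$.

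Conversely, take any nonempty independent set $U$, together with $|U|-1$ fillers and both spares. Then (1) and (2) hold, and there are no ties among these $2|U|+1$ voters. So they form a good set.

Since $G$ has an independent set of size $6$, the largest good sets have at least four voters. They are therefore exactly the sets just described in which $U$ is a maximum independent set. In such a set, $y_v$ has $|U|+1$ supporters if $v\in U$, and $|U|$ supporters otherwise. Thus $s$ agrees with its majority outcome exactly if $U\cap S=\emptyset$. ∎

*Proof of Theorem 1.* By Propositions 3, 5 and 6, only membership in $\Theta_2^p$ remains. Given a number $k$ and a partial ballot, it is an NP question whether the partial ballot agrees with a rational ballot of radius at most $k$. It is also an NP question whether it agrees with the majority outcome of a good set that omits at most $k$ voters. In either case, binary search with the empty partial ballot finds the least feasible $k\le\max(n,p)$ using logarithmically many queries. One more query, with this $k$ and with $s$, decides the instance. ∎

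| $F$ | Outcome($F$) | main step |
|---|---|---|
| MED, MCC, REV, RA | in P | Proposition 3 |
| MAXHAM | $\Theta_2^p$-complete | Proposition 5 |
| YOUNG | $\Theta_2^p$-complete | Proposition 6 |

*Table 1: The classification for constraints given as DNNF circuits.*

## Case Study: Budget Constraints and Horn Formulas

The constraint in Proposition 6 is simple enough to be written in two other languages. A *budget constraint* gives each issue a positive integer cost, and allows the ballots whose accepted issues cost at most $B$ in total. The budget case below is Proposition 18 of De Haan (2018). The definite Horn case is listed there as open.

**Corollary 7.** *Outcome(YOUNG) is $\Theta_2^p$-complete for budget constraints, even with all numbers in unary. It is also $\Theta_2^p$-complete for definite Horn formulas.*

*Proof.* Membership follows as in Theorem 1. For hardness, note that complementing an issue simultaneously in $\Gamma$, $\mathbf r$ and $s$ preserves the answer. Complement all $p=2N+2$ tags in the proof of Proposition 6. The constraint now says that if every tag is accepted, then $z$ and all $x_e$ are rejected.

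Give each $y_v$ cost $1$, give $z$ and each $x_e$ cost $N+1$, and give each tag cost $M=(|E|+1)(N+1)$. Let $B=pM+N$. A ballot that rejects some tag can afford all other issues. A ballot that accepts all tags has $N$ left, which pays for all the $y_v$ but not for $z$ or any $x_e$. So this budget expresses the constraint.

If we also complement $z$ and all $x_e$, the constraint becomes the conjunction of the definite Horn clauses $(\bigwedge_i t_i)\to z$ and $(\bigwedge_i t_i)\to x_e$ for $e\in E$. ∎

## Directions for Future Research

De Haan obtains the Max-Hamming entry of Theorem 1 from a stronger statement, namely hardness for $\Gamma=\top$ (Proposition 4 of that paper). We neither use nor prove that statement, since our reduction relies on $\Gamma$ to keep the blocks constant.

A new proof of it would be valuable, because one step of the existing argument appears to need repair. Claims (1) and (2b) in the proof of its auxiliary lemma would let one decide 1-in-3 satisfiability from the minimum *sum* of Hamming distances to a list of ballots. Issue-wise majority computes that minimum in polynomial time. Proposition 5 shows that the DNNF classification does not depend on this step.

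## Conclusion

We have proved the classification of six aggregation procedures under DNNF constraints by elementary means. Four of the procedures maximize a sum of literal weights, and optimal assignments for such a sum can be spliced at decomposable conjunctions. For the other two, a very simple constraint already lets the profile encode the maximum independent sets of a graph.

## Appendix: Preliminaries

A *literal* is a variable or its negation, a *clause* is a disjunction of literals, and a *CNF formula* is a conjunction of clauses. The formula is *definite Horn* if each clause has exactly one positive literal. A set of vertices is *independent* if it contains no edge, and the *independence number* of a graph is the largest size of such a set.

The class $\Theta_2^p$ consists of the problems decidable in polynomial time with logarithmically many queries to an NP oracle. Hardness refers to polynomial-time many-one reductions. The Cook–Levin theorem states that satisfiability of CNF formulas is NP-complete (Cook 1971), so we may take this problem as the oracle.

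## References

Cook, S. A. 1971. The complexity of theorem-proving procedures. In *Proc. STOC*, 151–158.

Darwiche, A. 2001. Decomposable negation normal form. *Journal of the ACM* 48(4):608–647.

Darwiche, A., and Marquis, P. 2004. Compiling propositional weighted bases. *Artificial Intelligence* 157:81–113.

De Haan, R. 2018. Hunting for tractable languages for judgment aggregation. In *Proc. KR*. Full version: arXiv:1808.03043.

De Haan, R., and Slavkovik, M. 2017. Complexity results for aggregating judgments using scoring or distance-based procedures. In *Proc. AAMAS*.

Endriss, U., and De Haan, R. 2015. Complexity of the winner determination problem in judgment aggregation: Kemeny, Slater, Tideman, Young. In *Proc. AAMAS*.

Endriss, U.; De Haan, R.; Lang, J.; and Slavkovik, M. 2020. The complexity landscape of outcome determination in judgment aggregation. *Journal of Artificial Intelligence Research* 69:687–731.

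Frances, M., and Litman, A. 1997. On covering problems of codes. *Theory of Computing Systems* 30:113–119.

Hemaspaandra, E.; Spakowski, H.; and Vogel, J. 2005. The complexity of Kemeny elections. *Theoretical Computer Science* 349(3):382–391.

Karp, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103.

Kimmig, A.; Van den Broeck, G.; and De Raedt, L. 2017. Algebraic model counting. *Journal of Applied Logic* 22:46–62.

Krentel, M. W. 1988. The complexity of optimization problems. *Journal of Computer and System Sciences* 36(3):490–509.

Le Berre, D.; Lonca, E.; and Marquis, P. 2014. On the complexity of optimization problems based on compiled NNF representations. arXiv:1410.6690.

Rey, S.; Endriss, U.; and De Haan, R. 2020. Designing participatory budgeting mechanisms grounded in judgment aggregation. In *Proc. KR*, 692–702.

Rothe, J.; Spakowski, H.; and Vogel, J. 2003. Exact complexity of the winner problem for Young elections. *Theory of Computing Systems* 36(4):375–386. arXiv:cs/0112021.

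## Additional Material: Proof of Lemma 4

Lemma 4 is a variant of the known hardness of deciding whether a vertex lies in a minimum vertex cover (Hemaspaandra, Spakowski, and Vogel 2005). We derive it directly from the definition of $\Theta_2^p$, by combining Krentel's (1988) ordering of oracle answers with Karp's (1972) graph of a CNF formula.

*Proof of Lemma 4.* Fix a $\Theta_2^p$ machine and an input. Using a clock and dummy queries, we may assume that the machine runs in polynomial time and makes exactly $q\ge1$ queries, whatever answers it receives, where $Q=2^q$ is polynomially bounded. Read each sequence of answers as a binary number $a\in\{0,\dots,Q-1\}$, with $1$ for yes and the first answer most significant.

Simulate the machine with the answers $a$, and let $\varphi_a$ be the conjunction, on disjoint variables, of the queries answered yes. The correct sequence $a^*$ is the largest $a$ for which $\varphi_a$ is satisfiable. Indeed, $\varphi_{a^*}$ is satisfiable, and any larger sequence first departs from $a^*$ by answering yes to an unsatisfiable query. Add one or more unit clauses on fresh variables to each $\varphi_a$, so that all these formulas have the same number $k\ge3$ of clauses.

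For each $a$, form the graph whose vertices are the literal occurrences in $\varphi_a$, with two of them adjacent if they lie in the same clause or are complementary. An independent set is a consistent choice of at most one literal per clause. So the independence number is $k$ if $\varphi_a$ is satisfiable, and at most $k-1$ otherwise.

Replace every vertex by $Q$ pairwise nonadjacent copies, joining copies of adjacent vertices, and then add $a$ isolated vertices. The resulting graph $G_a$ has independence number $Qk+a$ if $\varphi_a$ is satisfiable, and at most $Q(k-1)+a<Qk$ otherwise.

Let $G$ consist of disjoint copies of all the $G_a$, together with all edges between different copies. It has no isolated vertices, and its independence number is $Qk+a^*\ge 6$. Every independent set lies within one $G_a$, so every maximum independent set lies within $G_{a^*}$. Let $S$ consist of the vertices of those $G_a$ for which the simulation with answers $a$ rejects. Then some maximum independent set is disjoint from $S$ exactly if the machine accepts. The construction takes polynomial time. ∎
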